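# To Relieve or Congest: Traffic Rebound from Crowdsourced WiFi in 5G Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourced WiFi network takes traffic off a 5G network, but it also brings new subscribers to it. We ask which effect is larger in the flat-rate pricing game of Hao and Duan, with uncongested WiFi and equal access benefits. Let $f$ be the density of users' congestion sensitivity $\theta$, and let $\alpha$ be the WiFi coverage under full participation. Consider any pure price equilibrium in which WiFi has subscribers and some users stay unserved. We prove that 5G congestion is strictly higher than without WiFi whenever $\sqrt\theta f(\theta)$ is non-decreasing. This holds for every capacity, deployment cost and $\alpha$, and it includes the uniform distribution. For $\alpha\le 1/20$ it suffices that $\theta f(\theta)$ is non-decreasing. The exponent 1 is best possible: for every $\alpha$ and every larger exponent, we construct such an equilibrium in which congestion falls. For uniform users, zero deployment cost and vanishing capacity, we construct equilibria in which each unit of offloaded traffic is accompanied, in the limit, by $10/3$ units of new traffic.

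## 1 Introduction

WiFi offloading is a standard remedy for cellular congestion. In a crowdsourced WiFi network such as Fon, members open their home access points (APs) to one another, so coverage grows with membership [2]. Hao and Duan [1] model such a network as an add-on to a congested 5G service, sold by an independent operator. They find that the 5G operator never loses profit from its arrival, and that he may cut his price when his capacity is small. They interpret this cut as a way to promote offloading and so ease his congestion.

Their results compare prices, profits and payoffs, but not congestion itself. We therefore ask: *once the users and both operators have responded, does the crowdsourced WiFi leave the 5G network with less traffic than before?* Two difficulties arise.

- *Two kinds of induced traffic.* WiFi attracts congestion-sensitive users even at the old 5G price, and the 5G operator then changes that price. The two responses depend on the users' distribution in different ways.
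- *Implicit and discontinuous demand.* The WiFi network needs a critical mass, so demand can jump with prices. For a general distribution it has no closed form, and even the profit without WiFi may have several local maxima.

The idea that saving a resource can increase its use is due to Jevons [3]. Downs [4] and Duranton and Turner [5] study its counterpart for roads. The closest wireless results we know are [6] and [7]. Lee et al. [6] show that an operator facing a hard capacity limit lowers his flat fee to refill the capacity that offloading frees. Their WiFi is free and its coverage is exogenous. Joe-Wong et al. [7] observe that offloading can draw non-adopters into the base network. There one firm sets both prices, and coverage does not depend on adoption. Nguyen et al. [8] find a welfare paradox when unlicensed spectrum is a substitute for licensed service. Chen and Nalebuff [9] study add-on pricing without congestion. None of these works determines the change in load for the game of [1], whose analytical pricing results after WiFi entry assume uniform users.

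We make three contributions, all for uncongested WiFi and equal access benefits.

- *The load at a frozen 5G price.* Suppose some users stay unserved. Then WiFi weakly lowers the load if $f$ is non-increasing, and weakly raises it if $f$ is non-decreasing. For uniform users the load does not change (Proposition 1).
- *Offloading backfires at the equilibrium.* Every pure equilibrium with WiFi subscribers and unserved users has a strictly higher load if $\sqrt\theta f(\theta)$ is non-decreasing, or if $\theta f(\theta)$ is non-decreasing and $\alpha\le1/20$ (Theorem 1). For any continuously differentiable positive density on $[0,1]$, every pure equilibrium with WiFi subscribers has a higher load once capacity is small enough (Corollary 2).
- *Existence and tightness.* For every $\alpha$ and zero deployment cost, we construct equilibria with a higher load and others with a lower load, and compute their limiting rebound (Theorem 2). It follows that the critical decay exponent of $f$ is exactly 1 for $\alpha\le1/20$, and lies in $[1/2,1]$ for all $\alpha$.

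Section 2 gives the model. Sections 3 and 4 analyze the users' and the operators' decisions. Section 5 treats existence and tightness, and Section 6 concludes. The longer proofs are in the appendices.

## 2 System Model and Problem Formulation

We use the model of [1] with $V_1=V_2=V$, as in its pricing analysis. There are $N$ users with reservation payoff $\bar u<V$, and the 5G capacity is $Q$. Write $v=V-\bar u$ and $k=N/Q$. We measure payoffs net of $\bar u$ and divide profits by $N$.

The sensitivity $\theta\in[0,1]$ has CDF $F$, with a density $f$ that is continuous and positive on $(0,1]$. Let $G=F^{-1}$. We call $f$ **$\gamma$-regular** on an interval if $\theta^\gamma f(\theta)$ is non-decreasing there. The default interval is $(0,1]$. A larger $\gamma$ gives a weaker condition.

The uniform density is $\frac12$-regular. So is the truncated normal $N(0.5,1)$ used in the simulations of [1], since $\theta f'/f=-\theta(\theta-\frac12)\ge-\frac12$.

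### 2.1 Benchmark Without the Crowdsourced WiFi

At price $p_1$ and load $L$, a subscriber obtains $v-kL\theta-p_1$. The highest price at which a fraction $S$ subscribes is $v-kSG(S)$. The operator therefore maximizes

$$\bar\pi(S)=S\,\big(v-kSG(S)\big),\qquad 0\le S\le1. \tag{1}$$

Throughout, $\bar L$ denotes any maximizer. It is the benchmark load, and $\bar L>0$.

### 2.2 Model With the Crowdsourced WiFi

Let $S$ be the fraction of users who pay for 5G, and let $x\le S$ be the fraction who also buy WiFi. These are $x_1+x_2$ and $x_2$ in [1]. The WiFi coverage is $a=\alpha x$, where $0<\alpha<1$. The 5G load is

$$L=S-\alpha x^2=a(S-x)+(1-a)S, \tag{2}$$

and the congestion level is $kL$. The payoffs from 5G only and from 5G+WiFi are

$$u_1(\theta)=v-kL\theta-p_1,\qquad u_2(\theta)=v-(1-a)kL\theta-p_1-p_2 .$$

With deployment cost $c\ge0$ per AP, the game has two stages.

- Stage I: The operators simultaneously choose $p_1\in[0,v]$ and $p_2\ge c$, and earn $p_1S$ and $(p_2-c)x$. A 5G price above $v$ would attract nobody.
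- Stage II: Each user takes the best of $u_1$, $u_2$ and 0. We call a self-consistent pair $(x,S)$ an *outcome*. As in [1, Proposition 2], the outcome with the largest $x$ is selected.

An *equilibrium* means a pure Nash equilibrium of Stage I. It is *interior* if its outcome has $x>0$ and $S<1$. When $x>0$, we define the *rebound ratio*

$$R=\frac{S-\bar L}{\alpha x^2},$$

which is the new traffic per unit of offloaded traffic. Since $L-\bar L=(R-1)\alpha x^2$, congestion rises exactly when $R>1$.

## 3 Stage II Analysis of the 5G Load

Call $(x,S)$ *feasible* if $0\le x\le S\le1$. For such a pair put $\theta_1=G(S-x)$, $\theta_2=G(S)$ and

$$A=kaL\theta_1,\qquad B=k(1-a)L\theta_2,\qquad C=A+B=kL\big[\theta_2-a(\theta_2-\theta_1)\big].$$

The last expression shows that $C$ decreases in $x$. Also $C$ strictly increases in $S$, and so does $A$ when $x>0$.

**Lemma 1.** *A feasible pair is an outcome at prices $(p_1,p_2)$ if and only if*

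$$x=0\ \text{ or }\ A=p_2,\qquad\text{and}\qquad C\le v-p_1\ \text{ with equality if }S<1. \tag{3}$$

*The selected outcome exists and has the largest $S$ among all outcomes.*

*Proof.* The case $x=0$ is the benchmark. If $x>0$, then $u_2-u_1=akL\theta-p_2$ increases in $\theta$, while both payoffs decrease. So types below $\theta_1$ take 5G only, and types between $\theta_1$ and $\theta_2$ take both services. These choices are optimal exactly when $u_1(\theta_1)=u_2(\theta_1)$ and $u_2(\theta_2)\ge0$, with equality if $S<1$. This is (3).

The set of outcomes is compact and contains a point with $x=0$. Let $(x,S)$ be the one with the largest $x$. If another outcome had $S'>S$, then $v-p_1=C(x,S)\le C(x',S)<C(x',S')$, contrary to (3). ∎

**Proposition 1.** *Fix the prices, and consider an outcome with $x>0$ and $S<1$. Let $L_0$ be the load at the same $p_1$ without WiFi. Then $L\le L_0$ if $f$ is non-increasing, and $L\ge L_0$ if $f$ is non-decreasing. The inequalities are strict if $f$ is strictly monotone. For uniform users,*

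$$L=L_0=\sqrt{(v-p_1)/k}. \tag{4}$$

*Proof.* By Lemma 1, $L_0\le S<1$ and

$$kL_0G(L_0)=v-p_1=kL\big[aG(S-x)+(1-a)G(S)\big].$$

The weights in the bracket are those in (2). By Jensen's inequality, the bracket is at least $G(L)$ if $G$ is convex, and at most $G(L)$ if $G$ is concave. The claims follow because $LG(L)$ strictly increases. ∎

This parallels the classical result that price discrimination leaves output unchanged under linear demand, with curvature deciding the other cases [10].

For uniform users, newcomers thus replace the offloaded traffic exactly. By (4), as long as some users stay unserved, a cut in the 5G price raises congestion, however much WiFi adoption it generates.

## 4 Equilibrium Analysis of the 5G Load

We now let both operators respond. To avoid the jumps in demand, we let each operator deviate along a level curve of $A$ or $C$.

**Lemma 2.** *Let $(p_1,p_2)$ be an interior equilibrium with outcome $(x,S)$. Then $p_2>0$ and $x<S$. Moreover, among feasible pairs, $(x,S)$ maximizes*

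1. *$S(v-C)$ subject to $A=p_2$;*
2. *$x(A-c)$ subject to $C=v-p_1$.*

*Proof.* Suppose $A(x',S')=p_2$ and $C(x',S')\le v$. At the 5G price $v-C(x',S')$, this pair is an outcome. By Lemma 1, the selected outcome then has at least $S'$ subscribers. Pairs with $C>v$ have a non-positive objective, so part 1 follows.

Likewise, if $C(x',S')=v-p_1$ and $A(x',S')\ge c$, then the WiFi price $A(x',S')$ attracts at least $x'$ users. This gives part 2.

Suppose $p_2=0$. Then $c=0$. For small $x'>0$ we have $C(x',x')<C(x,S)\le C(x',S)$. Hence some $S'\in(x',S]$ satisfies $C(x',S')=v-p_1$, and there $x'A>0$. This contradicts part 2. So $p_2>0$, which forces $\theta_1>0$ and $x<S$. ∎

The next lemma needs no regularity of $f$ and no concavity of $\bar\pi$.

**Lemma 3.** *At every interior equilibrium, $\bar L\le S$.*

*Proof.* On the curve $A=p_2$, the identity $S-(1-a)L=a(x+L)$ gives

$$S(v-C)=\bar\pi(S)+\Gamma(x,S),\qquad \Gamma(x,S)=S\big[k\alpha x(S+x-\alpha x^2)G(S)-p_2\big].$$

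The bracket equals $ka(x+L)\theta_2-kaL\theta_1>0$ at the equilibrium. It increases in $S$. It also increases in $x$, because $S+2x-3\alpha x^2>0$ for $0<x\le S\le 1$.

Take any $S'\in(S,1]$. Since $A(x,S')>p_2>0=A(S',S')$, some $x'\in(x,S')$ has $A(x',S')=p_2$. Then $\Gamma(x',S')>\Gamma(x,S)$. Part 1 of Lemma 2 now yields $\bar\pi(S')<\bar\pi(S)$, so $S'$ does not maximize (1). ∎

Lemma 3 says that $R\ge0$. Our main result gives conditions under which $R>1$.

**Theorem 1.** *Let $Q>0$ and $c\ge0$ be arbitrary, and consider any interior equilibrium. Suppose that either*

*(a) $f$ is $\frac12$-regular on $[\theta_1,\theta_2]$, or*

*(b) $f$ is $1$-regular on $[\theta_1,\theta_2]$ and $\alpha\le1/20$.*

*Then $L>\bar L$: the 5G network is strictly more congested than without the crowdsourced WiFi.*

*Proof.* See Appendix A. ∎

The intuition is that WiFi makes the 5G operator's demand more elastic. A lower price raises the load, which makes WiFi more valuable. More users then join it and enlarge its coverage, which lets still more sensitive users subscribe. The operator collects a full flat fee from each of them, so he accepts more congestion than before.

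This response can reverse Proposition 1. A truncated exponential density with rate at most $1/2$ is strictly decreasing and $\frac12$-regular. For such users, WiFi relieves the network at a frozen 5G price, yet congests it at every interior equilibrium.

The requirement $S<1$ can be replaced by conditions on the market before WiFi arrives.

**Corollary 1.** *Suppose $f$ is $\frac12$-regular, or $f$ is $1$-regular and $\alpha\le1/20$. If $\bar L<1-\alpha$, then every equilibrium with $x>0$ has $L>\bar L$. For uniform users the condition reads $Q<3(1-\alpha)^2N/v$.*

*Proof.* If $S<1$, apply Theorem 1. If $S=1$, then $L\ge1-\alpha>\bar L$. For uniform users, $\bar L=\min\{1,\sqrt{v/(3k)}\}$. ∎

The small-capacity regime of [1, Proposition 9] has $Q<(1-\alpha)^2N/v$, so Corollary 1 covers all of it. Every equilibrium with WiFi subscribers in that regime is more congested than the benchmark.

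**Corollary 2.** *Let $f$ be continuously differentiable and positive on $[0,1]$. There is $\theta_0\in(0,1)$, depending only on $f$, such that every equilibrium with $x>0$ has $L>\bar L$ whenever $Q<(1-\alpha)^2\theta_0F(\theta_0)N/v$.*

*Proof.* Choose $\theta_0$ so that $\theta f'/f\ge-\frac12$ on $(0,\theta_0]$. Every outcome satisfies $v\ge B\ge k(1-\alpha)^2\theta_2F(\theta_2)$. Hence $\theta_2<\theta_0$, and Theorem 1(a) applies. ∎

Some room for new users is needed. If $\bar L=1$, then by (2) every outcome with $x>0$ has a lower load than the benchmark.

## 5 Existence of Equilibria and Tightness of the Exponent

We next show that interior equilibria exist for every $\alpha$, both with $R>1$ and with $R<1$.

**Theorem 2.** *Fix any $\alpha\in(0,1)$, and let $c=0$.*

*(a) For uniform users and all sufficiently small $Q$, there is an interior equilibrium. Along these equilibria, $R\to10/3$ as $Q\to0$.*

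*(b) Let $m\ge3$ be an integer. For all sufficiently small $\varepsilon>0$, the truncated Pareto density $f(\theta)\propto(\theta+\varepsilon)^{-1-1/m}$ admits a capacity and an interior equilibrium such that*

$$R\to\frac{(m-1)(m-2)}{m(m+1)}<1\qquad\text{as }\varepsilon\to0.$$

*Proof.* See Appendix B. ∎

Let $\gamma^*(\alpha)$ be the supremum of all $\gamma$ with the following property: for every $\gamma$-regular density and all $v$, $Q$ and $c$, every interior equilibrium has $L>\bar L$.

**Corollary 3.** *We have $\gamma^*(\alpha)=1$ for $\alpha\le1/20$, and $\frac12\le\gamma^*(\alpha)\le1$ for all $\alpha\in(0,1)$.*

*Proof.* Theorem 1 gives the lower bounds. If $\gamma>1$, choose $m\ge3$ with $1+1/m\le\gamma$. The densities in Theorem 2(b) are then $\gamma$-regular. ∎

By Proposition 1, the uniform density is the dividing case at a frozen 5G price. For $\alpha\le1/20$, the operators' pricing moves the dividing case to densities that decay like $1/\theta$.

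## 6 Conclusion

We compared the 5G load with and without a crowdsourced WiFi add-on. If the density of congestion sensitivity decays no faster than $\theta^{-1/2}$, every interior equilibrium is more congested than the benchmark. For $\alpha\le1/20$ this extends to $\theta^{-1}$, and to no larger exponent. In these markets, a large volume of offloaded traffic is no evidence that congestion has been relieved.

We have not determined $\gamma^*(\alpha)$ for $\alpha>1/20$, and we do not claim that a pure equilibrium exists for all parameters. Congestion within the WiFi network is a natural next case to study.

## Appendix A: Proof of Theorem 1

The two operators' optimality conditions give an upper bound on $v$. If $\bar L\ge L$, benchmark optimality gives a lower bound. We show that these bounds are incompatible.

By Lemma 2, $0<x<S<1$ and $p_2>0$. Define

$$t=\frac xL,\quad \tau=(1-a)t,\quad b=\frac a{1-a},\quad r=\frac{\theta_1}{\theta_2},\quad \rho=1-\frac c{p_2},\quad z_1=\frac{xG'(S-x)}{\theta_1},\quad z_2=\frac{xG'(S)}{\theta_2},$$

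$$Z=t+z_1,\qquad n=t+z_2,\qquad D=z_1-1+2at,\qquad E=b+2at .$$

Then $0\le\rho\le1$, $0<r<1$ and $Z=D+1+(1-2a)t$. Also $\tau<1$, because $L=(S-x)+(1-a)x$.

### A.1 The upper bound

We have $A/B=br$, and direct differentiation gives

$$x\,\partial_S\ln A=Z,\qquad x\,\partial_x\ln A=-D,\qquad x\,\partial_S\ln B=n,\qquad x\,\partial_x\ln B=-E .$$

Let $\eta=dS/dx$ along the curve $C=v-p_1$. Then $br(Z\eta-D)+(n\eta-E)=0$. The first-order condition for part 2 of Lemma 2 is $Z\eta-D=-\rho$. Eliminating $\eta$ gives

$$D=\rho+(E+\rho br)\frac Zn . \tag{5}$$

In particular $D>0$, and $U:=nD-EZ=\rho(n+brZ)$.

Along the curve $A=p_2$ we have $dx/dS=Z/D$. So part 1 of Lemma 2 gives

$$p_1=S\,\frac{dB}{dS}=\frac{SB}{x}\cdot\frac UD .$$

Using $v=C+p_1$, $S/L=1+at$ and $(1-a)E=a(1+2\tau)$, we obtain

$$
\begin{aligned}
\frac{tv}{kL\theta_2}&=t(1-a+ar)+(1-a)(1+at)\frac UD\\
&=(1-a)(t+n)+atr-\frac aD\big[(1+2\tau)Z-\tau U\big].
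\end{aligned}
$$

Since $\rho\le1$ and $\tau b=at$, we have $\tau U\le\tau n+atrZ$. Therefore

$$\frac{tv}{kL\theta_2}\le(1-a)(t+n)+atr-\frac{aY}{D},\qquad Y:=(1+2\tau-atr)Z-\tau n. \tag{6}$$

### A.2 The lower bound

Let $\gamma=\frac12$ in case (a) and $\gamma=1$ in case (b). Since $G'=1/f(G)$, the hypothesis says that $G^{-\gamma}G'$ is non-increasing on $[S-x,S]$. In both cases $G'/G$ is then non-increasing, so $z_2\le z_1$ and

$$t<n\le Z .$$

Suppose, for a contradiction, that $\bar L\ge L$. By Lemma 3, $\bar L\in[L,S]\subset(0,1)$. Hence $\bar\pi'(\bar L)=0$, that is,

$$v=k\bar L\big[2G(\bar L)+\bar LG'(\bar L)\big].$$

Put $g=G(\bar L)/\theta_2$. Then $G'(\bar L)\ge g^\gamma G'(S)$, and so

$$\frac{tv}{kL\theta_2}\ge2tg+z_2g^\gamma. \tag{7}$$

### A.3 Case (a)

Here $\sqrt G$ is concave on $[S-x,S]$. Comparing its slope at $S$ with its chord gives $z_2\le2(1-\sqrt r)<2$.

We first show that $D\le Z$. Otherwise $D-Z=(2a-1)t-1>0$. As $t<1/(1-a)$, this forces $a>2/3$, and so $b>2>z_2$. Then (5) gives

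$$D-Z\ge\frac Zn(E-n)=\frac Zn\big[b-z_2+(2a-1)t\big]>(2a-1)t,$$

which contradicts $D-Z=(2a-1)t-1$.

Put $\mu=1-a+ar$. From $n\le Z$ we get $Y\ge(1+\tau)Z-atrZ$. From (5) we get $atZ/D\le n$. Substituting both in (6),

$$\frac{tv}{kL\theta_2}\le(t+n)\mu-a(1+\tau)\frac ZD<(t+n)\mu-2a\tau. \tag{8}$$

On the other hand, $\bar L\ge L$, (2) and concavity give $\sqrt g\ge1-a+a\sqrt r\ge\mu$. Hence

$$g\ge(1-a+a\sqrt r)^2=\mu-a(1-a)(1-\sqrt r)^2>\mu-a(1-a).$$

Since $2t+z_2=t+n$, the right side of (7) exceeds $(t+n)\mu-2a\tau$. This contradicts (8).

### A.4 Case (b)

Since $a=\alpha x=\alpha tL$, we have $a<\min\{1,t\}/20$. Consequently

$$t<\tfrac{20}{19},\qquad b<\tfrac t{19},\qquad at<b<\tfrac1{19},\qquad \omega:=2b+2at<\tfrac{4t}{19}.$$

By (5), $2at<D\le1+\omega Z/n$.

Let $\lambda=\ln(1/r)$. Concavity of $\ln G$ gives $\lambda\le z_1$ and $g\ge r^a\ge1-a\lambda$. Combining (6) and (7),

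$$\frac YD\le(t+n)(\lambda-1)+te^{-\lambda}\le(t+n)(z_1-1)+te^{-z_1}.$$

The second inequality holds because the middle expression increases in $\lambda\ge0$.

Now $z_1-1=D-2at$, and $De^{-z_1}=De^{-D-1+2at}\le e^{-2+2/19}<\frac16$. Using $r<1$ in $Y$, we obtain

$$(1+2\tau-at)Z\le(t+n)D(D-2at)+\tau n+\frac t6 . \tag{9}$$

We show that (9) is impossible.

*Case 1: $D\le1$.* The right side of (9) is at most $tD+Z+\tau Z+t/6$. Since $\tau-at=(1-2a)t$, this gives $(1-2a)Z\le D+\frac16$. But $(1-2a)Z>0.9(D+1)>D+\frac16$.

*Case 2: $D>1$.* Now $2+0.9t<Z<D+2<3+4Z/19$, so $2<Z<3.8$. The right side of (9) is at most $\Phi(n)$, where

$$\Phi(y)=(t+y)\Big(1+\frac{\omega Z}y\Big)\Big(1-2at+\frac{\omega Z}y\Big)+\tau y+\frac t6 .$$

This is a positive combination of $y$, $1$, $y^{-1}$ and $y^{-2}$, so it is convex for $y>0$. As $t<n\le Z$, it suffices to show that $\Phi(y)/Z<1+2\tau-at$ at $y=t$ and at $y=Z$.

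For $y=t$, note that $(1+4Z/19)^2/Z$ decreases for $0<Z<19/4$, and is below $1.01$ at $Z=2$. Hence

$$\frac{\Phi(t)}Z<2.02\,t+\frac7{12}\,t<2.8\,t<1+(2-3a)t=1+2\tau-at .$$

For $y=Z$, put $P=(1+\omega)(1+2b)$. Then

$$P-1=4b+2at+2b\omega<(0.211+0.123t)\,t<0.341\,t.$$

Therefore

$$\frac{\Phi(Z)}Z=P+\tau+\frac{t(P+\frac16)}Z<1+\tau+t\left[0.211+0.123t+\frac{\frac76+0.341t}{2+0.9t}\right].$$

The bracket is convex in $t$. It is below $0.80$ at $t=0$ and below $0.86$ at $t=20/19$. So it is less than $0.9<1-2a$, which gives $\Phi(Z)/Z<1+2\tau-at$.

Both cases contradict (9), so $\bar L<L$. ∎

## Appendix B: Proof of Theorem 2

Consider a pair with $0<x^*<S^*<1$ and $C^*<v$, where a star denotes the value at this pair. Suppose that every feasible pair satisfies

$$C\le C^*\ \Longrightarrow\ xA\le x^*A^*, \tag{10}$$

$$x=0\ \text{ or }\ A=A^*\ \Longrightarrow\ S(v-C)\le S^*(v-C^*). \tag{11}$$

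Then $(p_1,p_2)=(v-C^*,A^*)$ is an interior equilibrium. Indeed, by Lemma 1, (10) shows that $(x^*,S^*)$ is the selected outcome and that no WiFi deviation is profitable. Similarly, (11) rules out a profitable 5G deviation. We construct such pairs for both parts together.

### B.1 Rescaling

Since $c=0$, the game depends on $v$ and $k$ only through $v/k$, up to the unit of money. We use a small parameter $\delta>0$ and coordinates $(\xi,\sigma)$.

*Family (a).* Take $G(q)=q$, $v=3$, $k=\delta^{-2}$, $x=\delta\xi$ and $S=\delta\sigma$. Put $\ell=L/\delta=\sigma-\alpha\delta\xi^2$. Then $A=\alpha\delta\hat A$ and $S(v-C)=\delta\Pi$, where

$$\hat A=\xi\ell(\sigma-\xi),\qquad C=\ell^2,\qquad \Pi=\sigma(3-C).$$

*Family (b).* Put $\kappa=1-\delta/2$ and $\varepsilon=1/((2/\delta)^m-1)$. Take $G(q)=\varepsilon[(1-\kappa q)^{-m}-1]$, which has the stated density. Let $v=m/\delta$, $k=\kappa\delta^m/\varepsilon$, $\kappa x=\delta\xi$ and $1-\kappa S=\delta\sigma$. Feasibility means $\xi\ge0$, $\sigma\ge\frac12$ and $\sigma+\xi\le1/\delta$.

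Here $a=\alpha\delta\xi/\kappa$, and we put $\ell=\kappa L=1-\delta\sigma-a\delta\xi$. Then $A=(\alpha\delta/\kappa)\hat A$ and $\kappa S(v-C)=v+\Pi$, where

$$\hat A=\xi\ell\big[(\sigma+\xi)^{-m}-\delta^m\big],\qquad C=\ell\big[a(\sigma+\xi)^{-m}+(1-a)\sigma^{-m}-\delta^m\big],$$

$$\Pi=-m\sigma-(1-\delta\sigma)C .$$

In both families these functions are smooth in $(\delta,\xi,\sigma)$ up to $\delta=0$. A subscript 0 denotes their values at $\delta=0$. Moreover,

$$\Pi(\xi,\sigma)=\Pi(0,\sigma)+\alpha\delta\,\Psi(\xi,\sigma)+O(\delta^2), \tag{12}$$

where the remainder is $\delta^2$ times a smooth function. The table lists these functions and a constant $\xi_0$.

| | $\hat A_0$ | $C_0$ | $\Pi_0$ | $\Psi$ | $\xi_0$ |
|---|---|---|---|---|---|
| (a) | $\xi\sigma(\sigma-\xi)$ | $\sigma^2$ | $3\sigma-\sigma^3$ | $2\sigma^2\xi^2$ | $2/3$ |
| (b) | $\xi(\sigma+\xi)^{-m}$ | $\sigma^{-m}$ | $-m\sigma-\sigma^{-m}$ | $\xi\sigma^{-m}-\hat A_0$ | $2/(m-2)$ |

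The limiting feasible sets are $\{0\le\xi\le\sigma\}$ in (a) and $\{\xi\ge0,\ \sigma\ge\frac12\}$ in (b). On these sets, direct calculation gives two facts.

- $\Pi_0$ has the unique maximizer $\sigma=1$, and $\Pi_0''(1)<0$.
- Subject to $C_0\le1$, the function $\xi\hat A_0$ has the unique maximizer $(\xi_0,1)$. At this point $\partial_\xi^2(\xi\hat A_0)<0$, $\partial_\xi\hat A_0=-\hat A_0/\xi_0\ne0$ and $C_0'\ne0$.

### B.2 The candidate equilibrium

Near $(\xi_0,1)$ and for small $\delta$, the level curves of $C$ are graphs over $\xi$, and those of $\hat A$ are graphs over $\sigma$. We impose two equations: $\xi\hat A$ is stationary along the level curve of $C$, and $\Pi$ is stationary along the level curve of $\hat A$.

At $\delta=0$ these read $\partial_\xi(\xi\hat A_0)=0$ and $\Pi_0'(\sigma)=0$. Their Jacobian at $(\xi_0,1)$ is triangular and nonsingular. The implicit function theorem gives a solution

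$$(\xi^*,\sigma^*)=(\xi_0,1)+O(\delta).$$

For small $\delta$ it satisfies $0<x^*<S^*<1$ and $C^*<v$.

By continuity of second derivatives, there is a neighborhood of $(\xi_0,1)$, independent of small $\delta$, in which $\xi\hat A$ is strictly concave along the graph $C=C^*$ and $\Pi$ is strictly concave along the graph $\hat A=\hat A^*$. The candidate therefore maximizes each objective on the corresponding local graph.

### B.3 Global optimality

Suppose that (10) fails at points $(\xi',\sigma')$ along a sequence $\delta\to0$. These points are bounded. In family (a), this follows from $C<3$ and $\ell\ge(1-\alpha)\sigma$. In family (b), it follows from $\xi\hat A\le(\sigma+\xi)^{2-m}$.

Every limit point has $C_0\le1$ and a value of $\xi\hat A_0$ at least that at $(\xi_0,1)$. So the points converge to $(\xi_0,1)$. Raising $S$ at fixed $x$ until $C=C^*$ does not decrease $xA$, and it places the point on the local graph. This contradicts B.2.

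Suppose next that (11) fails at points $(\xi',\sigma')$ along a sequence $\delta\to0$. These points are also bounded. In family (a), $\Pi>0$ forces $C<3$. In family (b), $\Pi\le-m\sigma$ bounds $\sigma'$, and $\hat A\le\xi^{1-m}$ bounds $\xi'$.

Every limit point has $\Pi_0(\sigma)\ge\Pi_0(1)$, so $\sigma'\to1$. Pass to a subsequence with $\xi'\to\xi_\infty$. Either $\xi_\infty=0$ or $\hat A_0(\xi_\infty,1)=\hat A_0(\xi_0,1)$. Since $\xi_0$ maximizes $\xi\hat A_0(\xi,1)$, we get $\xi_\infty\le\xi_0$.

Write the local graph $\hat A=\hat A^*$ as $\xi=h(\sigma)$. If $\xi_\infty<\xi_0$, then eventually $\xi'<h(\sigma')$. If $\xi_\infty=\xi_0$, then eventually $\xi'=h(\sigma')$. As $C$ decreases in $x$, in either case

$$\Pi(\xi',\sigma')\le\Pi(h(\sigma'),\sigma')\le\Pi(\xi^*,\sigma^*),$$

a contradiction. So the candidate is an equilibrium for all small $\delta$.

### B.4 The rebound ratio

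In both families $G$ is convex, so $\bar\pi$ is strictly concave. Its maximizer therefore corresponds to the stationary point $\bar\sigma=1+O(\delta)$ of $\Pi(0,\cdot)$.

Let $\dot\Psi$ be the derivative of $\Psi$ with respect to $\sigma$ along the level curve of $\hat A_0$, taken at $(\xi_0,1)$. Differentiating (12) along $\xi=h(\sigma)$ gives

$$\sigma^*-\bar\sigma=-\frac{\alpha\delta\,\dot\Psi}{\Pi_0''(1)}+O(\delta^2).$$

In family (a), the level curve has slope $d\xi/d\sigma=8/3$. Thus $\dot\Psi=80/9$, while $\Pi_0''(1)=-6$. Hence

$$S^*-\bar L=\tfrac{40}{27}\alpha\delta^2+O(\delta^3),\qquad \alpha(x^*)^2=\tfrac49\alpha\delta^2+O(\delta^3),$$

and $R\to10/3$.

In family (b), the slope is $-2$. Thus $\dot\Psi=-2-m\xi_0=-4(m-1)/(m-2)$, while $\Pi_0''(1)=-m(m+1)$. Since $S^*-\bar L=-\delta(\sigma^*-\bar\sigma)/\kappa$,

$$S^*-\bar L=\frac{4(m-1)\,\alpha\delta^2}{(m-2)m(m+1)}+O(\delta^3),\qquad \alpha(x^*)^2=\frac{4\alpha\delta^2}{(m-2)^2}+O(\delta^3).$$

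Their ratio tends to $(m-1)(m-2)/(m(m+1))$. ∎
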